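\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ci}{\sqsubseteq}
\newcommand{\cbox}{\mathcal{C}}
\newcommand{\model}{\mathcal{I}}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELO}{\ensuremath{\mathcal{ELO}}}
\newcommand{\ELp}{\ensuremath{\mathcal{EL}^{+}}}
\newcommand{\ELpp}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\pts}{\mathrm{pts}}

\title{The Price of Completeness:\\ Tight Exponents for Rule-Based \ELpp{} Reasoners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoners for the OWL 2 EL profile saturate an ontology under inference rules. The original \ELpp{} algorithm saturates once, with $O(n^4)$ inferences on $n$ axioms, but it is incomplete for nominals. The known repairs, including the one in the verified reasoner VEL, need a separate saturation for each concept name. We prove that this extra factor of $n$ is unavoidable for two classes of reasoners. The first consists of all monotone calculi with a bounded number of premises per inference. The second consists of finite rule programs with negation and deletion but no order on names. For every $\varepsilon>0$, a sound and complete classifier in either class needs $n^{5-\varepsilon}$ inferences and $n^{4-\varepsilon}$ facts in the worst case, already with one nominal and acyclic role chains. Without concrete domains, $O(n^5)$ inferences and $O(n^4)$ facts suffice. Removing nominals or role chains lowers both exponents by exactly one each. We also show that certifying a classification with any finite set of sound positive rules takes $n^{4-\varepsilon}$ facts in the worst case, however the proofs are chosen. The bounds use no complexity assumption. They do not apply to arbitrary algorithms.
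\end{abstract}

\section{Introduction}
Large ontologies, especially in medicine and biology, are written in the OWL 2 EL profile because it can be classified in polynomial time. The profile is based on the logic \ELpp{} and its completion algorithm \cite{bbl}. That algorithm applies a few rules until nothing new follows, and then reads all subsumptions off the result. Reasoners such as ELK \cite{elk} follow the same design.

Nominals break this design. While verifying the algorithm in Coq, Ileri et al.\ \cite{vel} found an error in its completeness proof. Their reasoner VEL avoids the error by an \emph{A-extension}: before looking for a subsumer of $A$, it asserts that $A$ is nonempty. They asked whether the original algorithm is complete after all. It is not, as Kazakov, Kr\"otzsch and Siman\v{c}\'ik had observed \cite{kks}. Both repairs have the same price. A saturation now serves a single concept name, so the worst-case bound for classification grows by a factor of $n$.

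It is natural to ask whether better rules would remove this factor and, more generally, how cheap a correct set of rules can be. We determine the exponents for two broad classes of reasoners. They are shown in Table~\ref{exponents}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{One subsumption} & \multicolumn{2}{c|}{Classification}\\
Logic & inferences & facts & inferences & facts\\
\hline
\EL & $n^3$ & $n^2$ & $n^3$ & $n^2$\\
\ELO{} (nominals) & $n^3$ & $n^2$ & $n^4$ & $n^3$\\
\ELp{} (role chains) & $n^4$ & $n^3$ & $n^4$ & $n^3$\\
\ELpp{} (both, no concrete domains) & $n^4$ & $n^3$ & $n^5$ & $n^4$\\
\hline
\end{tabular}
\caption{Worst-case cost on $n$ axioms. Each entry is an upper bound. For monotone calculi and for rule programs, it is also a lower bound up to a factor $n^{\varepsilon}$.}
\label{exponents}
\end{table}

\paragraph{Contributions}
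We prove the following.
\begin{itemize}
\item The exponents in Table~\ref{exponents} are optimal for monotone calculi with boundedly many premises per inference. Such a calculus may have infinitely many rules, arbitrary kinds of facts and arbitrary side conditions.
\item They are also optimal for finite rule programs with negation and deletion that have no order on names.
\item For every finite set of sound positive rules, the exponents for facts are lower bounds on the size of the smallest proof certificate. They therefore hold under any strategy for applying these rules.
\end{itemize}
All hard inputs are OWL 2 EL ontologies with at most one nominal, acyclic role inclusions and no datatypes.

\section{Related Work}

\subsubsection*{Calculi for OWL 2 EL}
The closest work is that of Kr\"otzsch \cite{kroetzsch}. He gave Datalog calculi for OWL EL and proved that a positive Datalog calculus for classification needs predicates of arity three with nominals or with role chains, and of arity four with both. These arities are our exponents for facts. However, a predicate of arity four may hold only a few tuples, so an arity bound does not bound the cost of a run from below. It also does not cover negation or ordering conditions. We bound the facts that are actually derived, and the larger number of inferences that produce them. Our upper bounds only count the cost of the approach in \cite{kroetzsch,kks,vel}.

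\subsubsection*{Verified Reasoning}
VEL is proved correct once for all inputs. Baader, Koopmann and Tinelli \cite{bkt} instead extract proofs from ELK and check them after each run. Ileri et al.\ point to the overhead of this second approach. Section~\ref{certificates} shows how large such proofs can be forced to be.

\subsubsection*{Lower Bounds}
Splitting a clique into blocks goes back to Ne\v{s}et\v{r}il and Poljak \cite{np}. It has been used for conditional lower bounds on parsing \cite{abv} and pushdown systems \cite{bcm}. Those bounds assume the clique hypothesis, whose recent refutation is discussed in \cite{bm}. That paper proves an unconditional $N^{2-\varepsilon}$ bound for pushdown reachability on multitape Turing machines, where the best algorithms are nearly cubic. We restrict the model further and obtain matching bounds.

Our argument for monotone calculi is a form of Razborov's approximation method \cite{razborov}. For cliques of fixed size, the corresponding circuit bound is due to Alon and Boppana \cite{ab}, and the method is known to extend to circuits with loops \cite{nm}. Combining sunflowers with an unsatisfiable formula follows the work on lifting \cite{ggks,lmmpz,dv}. Orthogonal vectors, a relative of our biclique problem, is studied in restricted models in \cite{clss}. A bound on circuit size does not give our bound on facts, since many inferences can share one conclusion, so we prove both bounds directly. The parity construction is due to Tseitin \cite{tseitin} and to Cai, F\"urer and Immerman \cite{cfi}. We use it as in resolution width bounds \cite{bw}, and we count orbits as in the theory of symmetric circuits \cite{ad}.

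\section{Formalization of Reasoners}

\subsection{Language}
Concepts of \EL{} are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$. A CBox is a finite set of inclusions $C\ci D$. The logic \ELO{} adds nominals $\{o\}$, and \ELp{} adds role inclusions $r_1\circ\dots\circ r_j\ci s$. By \ELpp{} we mean the logic with both additions and $\bot$. We leave out concrete domains, whose cost depends on an external solver. The semantics is standard \cite{bbl}, and $A\ci_\cbox B$ means that $A^\model\subseteq B^\model$ in every model $\model$ of $\cbox$.

A concept is \emph{basic} if it is $\top$, a name or a nominal. Inputs are normalized, so their axioms have the forms
\[
C\ci D,\quad C\sqcap C'\ci D,\quad C\ci\exists r.C',\quad \exists r.C\ci D,\quad r\ci s,\quad r\circ r'\ci s,
\]
where $C,C'$ are basic and $D$ is basic or $\bot$. Every CBox has a normalized conservative extension of linear size \cite{bbl}. We write $n$ for a bound on the number of axioms.

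A reasoner is \emph{correct for classification} if, for all concept names $A,B$ in its input $\cbox$, it produces the fact $\sub(A,B)$ exactly when $A\ci_\cbox B$. It is \emph{correct for subsumption} if this holds for one fixed pair of names. We describe a logic and a task by two bits. We set $\rho=1$ if the logic has role inclusions. We set $\nu=1$ if it has nominals and the task is classification. Otherwise the bits are $0$.

\subsection{Monotone Calculi}
A \emph{monotone calculus} consists of a set of facts and a set of inferences. The facts include all normalized axioms and all $\sub(A,B)$. An inference has one fact as its conclusion and at most $p$ facts as its premises, for a constant $p$. Nothing else is assumed. Both sets may be infinite or undecidable, may refer to an order on names, and may depend on $n$.

The facts \emph{derived} from $\cbox$ form the least set that contains $\cbox$ and is closed under the inferences. An inference \emph{fires} if all its premises are derived. We count the derived facts and the inferences that fire. The completion rules of \cite{bbl,kks,vel} are of this kind. So is a family of separate runs, one per concept name, once each fact is tagged with its run.

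\subsection{Rule Programs}
A \emph{rule program} stores its input in a database, with one relation for each form of axiom and one that marks the nominals. It has finitely many function-free rules. The body of a rule consists of atoms, negated atoms, equalities and inequalities. The head inserts or deletes an atom. Every variable of a rule must occur in a non-negated atom of its body.

The program runs in finitely many rounds. A schedule, which is an arbitrary function of $n$, fixes the number of rounds and the rules active in each. In a round, all instances of active rules with a true body fire simultaneously, and an insertion overrides a deletion. The answer is the final content of $\sub$. This model includes Datalog with stratified or inflationary negation. Its \emph{inferences} are the distinct rule instances that fire. Its \emph{facts} are the distinct atoms that are ever present.

A program is \emph{positive} if its bodies contain only atoms, its heads only insert, and it runs until nothing changes. A positive program is also a monotone calculus.

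\section{Classification with Nominals}

\subsection{Incompleteness of a Single Saturation}
Ileri et al.\ refute a step of the original proof with the CBox $\{X\ci\{b\},\ X\ci\{c\},\ A\ci\exists r.X\}$. Adding the axioms
\[
A\ci\exists s.\{b\},\qquad \exists s.\{c\}\ci B
\]
gives a counterexample to the algorithm itself, of the kind found in \cite{kks}. If $A$ is nonempty, then $b=c$, so $A\ci B$ is entailed. The original rule \textbf{CR6} passes the subsumers of $X$ to $\{b\}$ only if $X$ is reachable from a nominal, and it is not. Hence $\{c\}$ is never recorded as a subsumer of $\{b\}$, and $A\ci B$ is missed.

\subsection{One Saturation per Concept}
The following positive program reasons under the assumption that a \emph{root} $A$ is nonempty. Its facts $S(X,C)$ and $R(r,X,Y)$ carry the root as an extra argument, which we omit. It starts from $S(A,A)$ and from $S(\{o\},\{o\})$ for each nominal in the input.
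\begin{align*}
S(X,C)&\to S(X,\top) & R(r,X,Y)&\to S(Y,Y)\\
S(X,C),\ C\ci D&\to S(X,D) & S(X,C),\ S(X,C'),\ C\sqcap C'\ci D&\to S(X,D)\\
S(X,C),\ C\ci\exists r.Y&\to R(r,X,Y) & R(r,X,Y),\ S(Y,C),\ \exists r.C\ci D&\to S(X,D)\\
R(r,X,Y),\ r\ci s&\to R(s,X,Y) & R(r,X,Y),\ R(r',Y,Z),\ r\circ r'\ci s&\to R(s,X,Z)\\
S(X,\{o\}),\ S(X,C)&\to S(\{o\},C) & S(X,\{o\}),\ S(\{o\},C)&\to S(X,C)
\end{align*}
It outputs $\sub(A,B)$ if it derives $S(A,B)$ or some $S(X,\bot)$.

\begin{theorem}[Upper bounds]\label{upper}
For each logic and task, some correct positive program has $O(n^{3+\rho+\nu})$ inferences and $O(n^{2+\rho+\nu})$ facts.
\end{theorem}

\begin{proof}
Let $\model$ be a model with $A^\model\neq\emptyset$. By induction, $S(X,C)$ implies $\emptyset\ne X^\model\subseteq C^\model$, and $R(r,X,Y)$ implies $\emptyset\ne X^\model\subseteq(\exists r.Y)^\model$. This gives soundness.

For completeness, suppose that no $S(X,\bot)$ is derived. Write $S(X)=\{C\mid S(X,C)\}$, and call $X$ a context if $X\in S(X)$. For contexts, let $X\sim X'$ if $X=X'$ or $S(X)\cap S(X')$ contains a nominal. By the last two rules, $X\sim X'$ implies $S(X)=S(X')$, so $\sim$ is an equivalence. By induction on derivations, $X\sim X'$ and $R(r,X,Y)$ imply $R(r,X',Y)$. Take the equivalence classes as the domain. Interpret concept names by $S$, roles by $R$, and $o$ as the class of $\{o\}$. The class of $X$ then belongs to a basic concept $C$ exactly when $S(X,C)$, and the rules make every axiom true. The class of $A$ refutes $A\ci B$ unless $S(A,B)$ is derived.

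For one root there are $O(n^2)$ facts $S$ and $O(n^3)$ facts $R$. If $\rho=0$, a fact $R(r,X,Y)$ is determined by $X$ and an axiom, so there are only $O(n^2)$. An instance of the chain rule is determined by an axiom and three contexts. Every other rule has $O(n^3)$ instances. Subsumption needs one root, and classification needs $O(n)$ roots. For \EL{} and \ELp, soundness does not use nonemptiness, so one run that starts from all facts $S(A,A)$ classifies the input.
\end{proof}

\section{Hard Ontologies}\label{encodings}
Our hard ontologies search a graph for a fixed pattern. A clique pattern will force many inferences, and a biclique pattern will force many facts. Role chains and the nominal each let the pattern grow by one block of vertices, within the same bound on the size of the ontology.

\subsection{Patterns and Encodings}
A \emph{pattern} is a fixed graph $H$ with vertex set $V$. Over each vertex lies a set of \emph{points}, $m$ of them unless stated otherwise. A \emph{tuple} on $U\subseteq V$ is a set with one point over each vertex of $U$. We identify a point with its singleton. A \emph{link} is a tuple on an edge of $H$, and a \emph{host} $G$ is a set of links. A tuple is \emph{realized} if all links inside it belong to $G$. A \emph{copy} is a realized tuple on $V$.

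We fix $k\ge3$, and a \emph{block} is a set of $k$ vertices. Constants may depend on $H$ and $k$. For each link $f$ we use a concept name $L_f$. We write $L[x]$ for the conjunction of $L_f$ over the links $f\subseteq x$, which is $\top$ if there are none.

An \emph{encoding} of $H$ consists of a set $V_*\subseteq V$ and a CBox $\cbox_0$ with concept names $B$ and $A_a$, for the tuples $a$ on $V_*$. For every host $G$, the CBox $\cbox_G=\cbox_0\cup\{\top\ci L_f\mid f\in G\}$ must satisfy
\begin{equation}\label{spec}
A_a\ci_{\cbox_G}B\quad\Longleftrightarrow\quad a\text{ extends to a copy in }G.
\end{equation}
If $V_*$ is empty, we write $A$ for the only name $A_a$.

\paragraph{Schemas}
We give $\cbox_0$ by a constant number of schemas. A schema has one instance for each tuple on a fixed set of at most $k+2$ vertices, and its names are indexed by subtuples. Conjunctions and compositions follow a fixed order of the underlying vertices and edges. We normalize all instances of a schema in the same way, and index the fresh names by the schema and the whole tuple. Thus a map on points that keeps each point over its vertex also acts on names, and it sends axioms of $\cbox_0$ to axioms of $\cbox_0$. Indexed names are chosen to differ from the constants of the program under consideration.

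\paragraph{Least models}
In the next two constructions, $A$ occurs on no right-hand side, and the names $X_x$ occur there only as $\exists r.X_x$. Before normalization, there are no other existential restrictions on right-hand sides. Take one element for $A$ and one element $x$ for each name $X_x$. Apply the axioms until nothing changes, always using $x$ as the witness for $\exists r.X_x$. The result is a model in which $A$ and all $X_x$ are singletons. By induction, an element belongs to a concept only if its name is subsumed by that concept, and it has an $r$-edge to $x$ only if its name is subsumed by $\exists r.X_x$. So $A\ci B$ is entailed exactly when it holds in this \emph{least model}.

\subsection{Cliques}
Let $H$ be the complete graph on blocks $V_0,V_1,V_2$ and, if $\rho=1$, a fourth block $V_3$. For $i\in\{0,1,2\}$, let $x$ range over the tuples on $V_i$. Let $y$ range over the tuples on $V_{(i+1)\bmod 3}$, and $q$ over the points of that block. We add
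\[
X_x\sqcap L[x\cup q]\ci N_q,\qquad \bigsqcap_{q\in y}N_q\ci\exists r.X_y .
\]
In the least model, $r$ relates $x$ to $y$ exactly when $x$ is realized and all links between $x$ and $y$ are in $G$. So the $r$-cycles of length three are the realized tuples on $V_0\cup V_1\cup V_2$. For $x$ on $V_0$ we add
\[
A\ci\exists g.X_x,\qquad \exists g.F\ci B .
\]
If $\rho=0$, the axioms $X_x\sqcap\exists r.\exists r.\exists r.X_x\ci F$ for $x$ on $V_0$ give \eqref{spec}.

If $\rho=1$, we use the following axioms instead. Here $z$ is a tuple on one of $V_0,V_1,V_2$, $f$ is a link within $V_3$, $d$ is a tuple on $V_3$, and $x$ is a tuple on $V_0$. We write $t[d]$ for the composition of the roles $t_f$ over the links $f\subseteq d$.
\[
X_z\sqcap L[z\cup f]\ci\exists t_f.X_z,\qquad
t[d]\circ r\circ t[d]\circ r\circ t[d]\circ r\ci s,\qquad
X_x\sqcap\exists s.X_x\ci F .
\]
In the least model each $t_f$ consists of loops, and $t[d]$ has a loop at $z$ exactly when $z\cup d$ is realized. So $s$ has a loop at $x$ exactly when some $r$-cycle of length three through $x$ forms a copy together with some $d$. This gives \eqref{spec}.

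\subsection{Bicliques}
Let $H$ be a complete bipartite graph. One side, the \emph{hub}, consists of blocks $V_0,V_1$ and, if $\rho=1$, a third block $V_2$. The other side consists of \emph{leaves} $1,\dots,\ell$. Let $x,y,d$ range over the tuples on $V_0,V_1,V_2$, respectively. Let $j$ range over the leaves, and $q$ over the points of leaf $j$.

We partition the tuples on each block into \emph{cells}, numbered from $1$, and write $[x]$ for the number of the cell of $x$. Until Section~\ref{certificates}, each block has a single cell. We add
\[
A\ci\exists g_{[x]}.X_x,\qquad \bigsqcap_{\text{cells }i\text{ of }V_1}F_i\ci F,\qquad
\bigsqcap_{\text{cells }i\text{ of }V_0}\exists g_i.F\ci B .
\]
If $\rho=0$, we also add
\[
X_x\sqcap L[x\cup q]\ci N_q,\qquad N_q\sqcap L[y\cup q]\ci D_{y,j},\qquad \bigsqcap_{j}D_{y,j}\ci F_{[y]} .
\]
In the least model, $x$ belongs to $F_i$ exactly when $x\cup y$ extends to a copy for some $y$ in cell $i$.

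If $\rho=1$, we add the following axioms instead. Here $z$ is a tuple on $V_0$ or $V_1$, $f$ is a link between $V_2$ and a leaf, and $b$ is the number of cells of $V_2$.
\begin{gather*}
X_z\sqcap L[z\cup f]\ci\exists t_f.X_z,\qquad \top\ci\exists r_0.X_y,\qquad \exists r_b.X_y\ci F_{[y]},\\
r_{[d]-1}\ci s_{d,0},\qquad t[d\cup q]\circ s_{d,j-1}\circ t[d\cup q]\ci s_{d,j},\qquad s_{d,\ell}\ci r_{[d]} .
\end{gather*}
Again each $t_f$ consists of loops. A pair $(x,y)$ passes from $s_{d,j-1}$ to $s_{d,j}$ exactly when $x\cup y\cup d\cup q$ is realized for some point $q$ of leaf $j$. So it passes from $r_{i-1}$ to $r_i$ exactly when $x\cup y\cup d$ extends to a copy for some $d$ in cell $i$.

In both cases, $A\ci_{\cbox_G}B$ holds exactly when
\begin{equation}\label{cells}
\forall c_0\ \exists x\in c_0\ \ \forall c_1\ \exists y\in c_1\ \ \forall c_2\ \exists d\in c_2:\quad x\cup y\cup d\text{ extends to a copy},
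\end{equation}
where $c_i$ ranges over the cells of $V_i$, and $c_2$ and $d$ are omitted if $\rho=0$. With single cells this is \eqref{spec}.

\subsection{Adding a Nominal}
The assumption that $A_a$ is nonempty can write $a$ onto a nominal, where every element can read it. This lets one CBox hold a different search for each $a$.

Let $V_*$ be a block of a pattern $H$ such that $H'=H-V_*$ is one of the patterns above. Take the encoding $\cbox'_0$ of $H'$, with $B$ and $L_f$ renamed to $B'$ and $L'_f$. Let $a$ range over the tuples on $V_*$, $q$ over the points of each $v\in V_*$, and $f$ over the links of $H'$. We obtain $\cbox_0$ by adding
\begin{gather*}
A_a\ci A,\qquad A_a\ci\exists u.\Bigl(\{o\}\sqcap\bigsqcap_{q\in a}P_q\Bigr),\qquad \top\ci\exists u.\{o\},\\
(\exists u.P_q)\sqcap L[q\cup f]\ci Q_{v,f},\qquad \bigsqcap_{v\in V_*}Q_{v,f}\ci L'_f,\qquad A_a\sqcap L[a]\sqcap B'\ci B .
\end{gather*}
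Let $G_a$ be the set of links $f$ of $H'$ such that $q\cup f$ is realized in $G$ for all $q\in a$.

\begin{lemma}[Nominal step]\label{nominal}
$A_a\ci_{\cbox_G}B$ holds if and only if $a$ is realized and $\cbox'_{G_a}$ entails $A\ci B'$.
\end{lemma}

\begin{proof}
Suppose that the condition holds, and take a model of $\cbox_G$ with an element $\xi$ in $A_a$. For each $q\in a$, the individual $o$ is in $P_q$, so every element is in $\exists u.P_q$. Hence $L'_f$ is the whole domain for all $f\in G_a$, and the model satisfies $\cbox'_{G_a}$. It follows that $\xi$ is in $B'$, and so in $B$.

Suppose that the condition fails. Take the least model of $\cbox'_{G_a}$, with domain $\Delta$ and the element $\xi$ for $A$. Interpret $o$ as $\xi$ and $u$ as $\Delta\times\{\xi\}$. Interpret $A_a$ and the $P_q$ with $q\in a$ as $\{\xi\}$. Interpret $L_f$ as $\Delta$ if $f\in G$. Interpret $Q_{v,f}$ as $\Delta$ if $q\cup f$ is realized for the point $q$ of $a$ over $v$. Leave all other new concept names empty, including $B$. The axiom $A_a\sqcap L[a]\sqcap B'\ci B$ holds because $L[a]$ is empty or $\xi$ is not in $B'$. The other axioms hold by construction. So this is a model of $\cbox_G$ that refutes $A_a\ci B$.
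\end{proof}

Since $H'$ has no isolated vertex, a tuple on its vertices forms a copy of $H$ with $a$ exactly when $a$ is realized and the tuple is a copy of $H'$ in $G_a$. So Lemma~\ref{nominal} gives \eqref{spec}. If $\nu=1$, we apply this step with one more block of the clique or of the hub. The result of this section is the following.

\begin{lemma}[Encodings]\label{enc}
The clique on $(3+\rho+\nu)k$ vertices, and every biclique with $w=(2+\rho+\nu)k$ hub vertices, have encodings in which $\cbox_G$ has $O(m^{k+2})$ axioms for all $G$. They use role inclusions only if $\rho=1$, and these are acyclic. They use one nominal if $\nu=1$. If $\nu=0$, they use none and $V_*$ is empty.
\end{lemma}

The size bound holds for any choice of cells, since the two conjunctions over cells have length $O(m^k)$.

\section{Proving the Lower Bounds}

\begin{theorem}[Lower bounds]\label{main}
Fix a logic, a task and $\varepsilon>0$. Consider a correct monotone calculus or a correct rule program. For all sufficiently large $n$, it has at least $n^{3+\rho+\nu-\varepsilon}$ inferences on some CBox with at most $n$ axioms, and at least $n^{2+\rho+\nu-\varepsilon}$ facts on some such CBox.
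\end{theorem}

From now on, $H$ is one of the patterns of Lemma~\ref{enc}, with $\ell\ge w$ in the case of the biclique, and $h=|V|$. In each model, we associate a small set of points with every fact. A parity argument then shows that the reasoner must bring many points of a copy together, either in one fact or in one inference.

\subsection{Parity Labellings}
Fix a vertex $v_0$. A \emph{label} of a vertex $v$ is a map from the edges at $v$ to $\mathbb F_2$ whose values sum to $1$ if $v=v_0$, and to $0$ otherwise. Let $\Lambda_v$ be the set of labels of $v$. A \emph{labelling} is an element $\lambda$ of $\Lambda=\prod_v\Lambda_v$. It \emph{violates} an edge $e=uv$ if $\lambda_u(e)\ne\lambda_v(e)$. Summing all values shows that every labelling violates some edge. Let $\Lambda(e)$ be the set of labellings that violate only $e$.

A \emph{colouring} $\chi$ gives each point a label of its vertex. The host $G^\chi$ consists of the links whose two ends agree on the underlying edge. It contains no copy, since a copy would give a labelling that violates no edge.

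Call $U\subseteq V$ \emph{wide} if $H-U$ is empty or disconnected. In the clique, only $V$ is wide. In the biclique, a wide set contains the whole hub or all leaves, so it has at least $w$ vertices.

\begin{lemma}[Moving a violation]\label{move}
Suppose that $U$ is not wide and that $e,e'\not\subseteq U$ are edges. For every $\lambda\in\Lambda(e)$, some $\lambda'\in\Lambda(e')$ agrees with $\lambda$ on $U$.
\end{lemma}

\begin{proof}
Flipping a label on two edges at its vertex gives a label again, and it changes the status of exactly those two edges. Use this to move the violation along a path in $H-U$ from an end of $e$ to an end of $e'$.
\end{proof}

A labelling whose only nonzero value is at $v_0$ violates exactly one edge. So Lemma~\ref{move} with $U=\emptyset$ shows that every $\Lambda(e)$ is nonempty.

\begin{lemma}[Bottleneck]\label{bottleneck}
Consider a derivation of a goal fact from axioms. Suppose that each fact $\alpha$ in it has a support $\supp(\alpha)\subseteq V$ and a set of labellings at which it \emph{holds}, such that:
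\begin{enumerate}
\item[(a)] whether $\alpha$ holds at $\lambda$ depends only on the restriction of $\lambda$ to $\supp(\alpha)$;
\item[(b)] the conclusion of an inference holds wherever all its premises hold;
\item[(c)] for each axiom there is an edge $e_0$ such that the axiom holds wherever $e_0$ is not violated;
\item[(d)] the goal holds nowhere.
\end{enumerate}
Then some fact in the derivation has wide support, or the supports of the premises and the conclusion of one inference cover $V$.
\end{lemma}

\begin{proof}
Call $\alpha$ \emph{safe} if its support is not wide and it holds on all of $\Lambda(e)$ for every edge $e\not\subseteq\supp(\alpha)$. By (d), the goal is not safe. Let $\beta$ be the first fact that is not safe, and suppose that its support is not wide. By (a) and Lemma~\ref{move}, for \emph{every} edge $e'\not\subseteq\supp(\beta)$ there is a labelling in $\Lambda(e')$ at which $\beta$ fails.

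There are at least two such edges, because all degrees are at least two. By (c), $\beta$ is not an axiom. So it is the conclusion of an inference with safe premises. If some vertex lay outside all supports in this inference, we could take $e'$ at that vertex. The premises would hold on all of $\Lambda(e')$, and by (b) so would $\beta$. This is a contradiction.
\end{proof}

\subsection{Monotone Calculi}
The facts of a calculus have no syntax that we could inspect. We therefore extract their points from their behaviour on the hosts $G^\chi$. We use the sunflower lemma \cite{er}: among more than $j!(\kappa-1)^j$ sets of size $j$, there are $\kappa$ distinct sets whose pairwise intersections are all equal.

\begin{lemma}\label{monotone}
Consider a correct monotone calculus, and let $\cbox$ be $\cbox_G$ for the host with all links. For the clique, at least $m^{h-o(1)}$ inferences fire on $\cbox$. For a biclique with $\ell\ge(p+1)w$, at least $m^{w-o(1)}$ facts are derived from $\cbox$.
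\end{lemma}

\begin{proof}
Let $\mathcal F$ be the set of facts derived from $\cbox$. By monotonicity, it contains the facts derived from every $\cbox_G$. If $|\mathcal F|>m^h+|\cbox|$, both claims hold. So we assume $\log|\mathcal F|=O(\log m)$.

\emph{Terms.} A \emph{term} is a tuple on some set $U$, together with a label for each vertex of $U$. Its \emph{shape} consists of $U$ and these labels. There are $O(1)$ shapes and $O(m^h)$ terms. A colouring \emph{satisfies} a term if it gives the points of the tuple these labels. A uniformly random colouring does so with probability at least $\delta=1/|\Lambda|$.

Given a set $\mathcal Y$ of colourings, a term \emph{forces} $\alpha\in\mathcal F$ if $\alpha$ is derived from $\cbox_{G^\chi}$ for every $\chi\in\mathcal Y$ that satisfies the term. Forcing is preserved when the term is extended and when $\mathcal Y$ shrinks.

A \emph{sunflower} is a set of $\kappa\ge2$ terms of one shape whose tuples all have the same pairwise intersection. Its \emph{core} is their common restriction to that intersection. Outside the core, the tuples are disjoint and hence coloured independently. So a random colouring satisfies the core and none of the $\kappa$ terms with probability at most $(1-\delta)^\kappa$.

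\emph{Choosing $\mathcal Y$.} Start with all colourings. Suppose that some $\alpha\in\mathcal F$ is forced by all terms of a sunflower but not by its core. Then remove the colourings that satisfy the core and none of these terms. From now on the core forces $\alpha$. Repeat this step as long as possible. It happens at most once for each pair of a fact and a term, so we remove a fraction $O(|\mathcal F|m^h)(1-\delta)^\kappa$ of the colourings. For a suitable $\kappa=O(\log m)$, this is at most $\delta/2$. Hence, for every term,
\begin{equation}\label{mass}
\Pr\nolimits_\chi[\,\chi\in\mathcal Y\text{ and }\chi\text{ satisfies the term}\,]\ge\delta/2 .
\end{equation}

Call a term \emph{minimal} for $\alpha$ if it forces $\alpha$ and no proper restriction of it does. The minimal terms for $\alpha$ contain no sunflower, since its core would force $\alpha$. So there are at most $h!\,\kappa^h$ of each shape. Let $\pts(\alpha)$ be the set of all points in these terms. Then $|\pts(\alpha)|\le\theta$ for some $\theta=O(\log^h m)$.

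\emph{One copy.} Fix a tuple $\varphi$ on $V$, and let $a$ be its part on $V_*$. Take the host that consists of the links inside $\varphi$. By \eqref{spec}, its CBox has a derivation of $\sub(A_a,B)$. Let $\supp(\alpha)$ be the set of vertices under $\varphi\cap\pts(\alpha)$. Say that $\alpha$ holds at $\lambda$ if the term $(\varphi,\lambda)$ forces $\alpha$.

We check the conditions of Lemma~\ref{bottleneck}. If $(\varphi,\lambda)$ forces $\alpha$, it extends a minimal term, and the points of that term lie in $\varphi\cap\pts(\alpha)$. This gives (a). Condition (b) follows from the definition of forcing. For (c), the axioms of $\cbox_0$ hold everywhere, and the axiom for the link of $\varphi$ over $e_0$ holds wherever $e_0$ is not violated. For (d), some $\chi\in\mathcal Y$ satisfies $(\varphi,\lambda)$ by \eqref{mass}. As $G^\chi$ has no copy, the goal is not derived from $\cbox_{G^\chi}$.

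\emph{Counting.} Consider the clique. A fact with wide support is an axiom or the conclusion of an inference. So every $\varphi$ is contained in the set $\pts$ of an axiom, or in the union of the sets $\pts$ over one inference that fires on $\cbox$. Each such set contains at most $((p+1)\theta)^h$ tuples on $V$. There are $m^h$ tuples and only $O(m^{k+2})$ axioms, where $k+2<h$. So at least $m^{h-o(1)}$ inferences fire.

Consider the biclique. Since $h>(p+1)w$, both outcomes of Lemma~\ref{bottleneck} give a fact $\alpha\in\mathcal F$ with $|\varphi\cap\pts(\alpha)|\ge w$. For a fixed $\alpha$ and a uniformly random $\varphi$, this has probability at most $(\theta/m)^w$. So $|\mathcal F|\ge(m/\theta)^w$.
\end{proof}

\paragraph{Stopping early}
On the host with all links, every subsumption $A_a\ci B$ holds, so one might hope to gain by stopping once they are found. For $p=2$ and polynomially many facts, the clique bound also holds on average over the hosts $G^\chi$, where none of them is true. Indeed, the inferences that we counted can be taken to have safe premises, by the proof of Lemma~\ref{bottleneck}. In a clique, some edge $e$ is contained in neither of their two supports. Both premises hold on $\Lambda(e)$. By \eqref{mass}, each of these inferences then fires on $\cbox_{G^\chi}$ with probability at least $\delta/2$.

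\subsection{Rule Programs}
For a rule program, the \emph{points} of an atom or a rule instance are the points in the indices of its names. Every name has at most $k+2$ points. So every atom and every instance has at most $c$ points, where $c$ depends on the program and $k$, but not on $\ell$.

\begin{lemma}\label{symmetric}
Consider a correct rule program, and let $m$ be a multiple of $|\Lambda|$. There are two hosts such that the following holds on the CBox of at least one of them, when both are run with the same bound $n$. For the clique, the program has $\Omega(m^h)$ inferences. For a biclique with $\ell>c$, it has $\Omega(m^w)$ facts.
\end{lemma}

\begin{proof}
Write the points over $v$ as pairs $(\eta,i)$. Here $\eta$ is a map from the edges at $v$ to $\mathbb F_2$ with sum $0$, and $1\le i\le m/|\Lambda_v|$. Let $G^+$ consist of the links whose two maps $\eta$ agree on the underlying edge. It contains a copy, with all $\eta=0$. Fix $\lambda^0\in\Lambda$, and let $G^-=G^\chi$ for the colouring $\chi(\eta,i)=\eta+\lambda^0_v$. It contains no copy.

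For a labelling $\lambda$, let $\pi_\lambda$ send the point $(\eta,i)$ over $v$ to $(\eta+\lambda_v+\lambda^0_v,\,i)$. This map is an involution, and the image has colour $\eta+\lambda_v$. So if a link $f$ lies over an edge that $\lambda$ does not violate, then $f\in G^+$ exactly when $\pi_\lambda f\in G^-$.

Let the support of an atom or an instance be the set of vertices under its points. We claim that, in one of the two runs, an atom with wide support appears or an instance with support $V$ fires. Suppose not. Let $\mathcal D^+$ and $\mathcal D^-$ be the two databases after the same number of rounds. We show by induction that, for every atom $\alpha$,
\begin{equation}\label{invariant}
\alpha\in\mathcal D^+\iff\pi_\lambda\alpha\in\mathcal D^-\qquad\text{whenever }e\not\subseteq\supp(\alpha)\text{ and }\lambda\in\Lambda(e).
\end{equation}
At the start, $\pi_\lambda$ permutes the axioms of $\cbox_0$. The support of an axiom $\top\ci L_f$ is the edge under $f$. That edge differs from $e$ and is therefore not violated. So \eqref{invariant} holds initially.

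Consider a round. If $\alpha$ has wide support, neither $\alpha$ nor $\pi_\lambda\alpha$ ever appears. Otherwise, suppose that an instance $\iota$ fires in the first run and inserts or deletes $\alpha$. Choose an edge $e'\not\subseteq\supp(\iota)$. By Lemma~\ref{move}, some $\lambda'\in\Lambda(e')$ agrees with $\lambda$ on $\supp(\alpha)$. The induction hypothesis for $\lambda'$ applies to every atom in the body of $\iota$, negated or not. Equalities and inequalities are preserved by $\pi_{\lambda'}$. So $\pi_{\lambda'}\iota$ fires in the second run and performs the same operation on $\pi_{\lambda'}\alpha=\pi_\lambda\alpha$. Since the maps are involutions, the same argument works with the two runs exchanged. So \eqref{invariant} holds after the round.

At the end, $\mathcal D^+$ contains some $\sub(A_a,B)$, whose support is not wide. By \eqref{invariant}, $\mathcal D^-$ contains $\sub(A_{\pi_\lambda a},B)$ for some $\lambda$. This contradicts \eqref{spec} and proves the claim.

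Permuting the second coordinates $i$, separately for each vertex, preserves both CBoxes and hence both runs. Take an atom or an instance whose support has size $j$, and choose one of its points over each of these vertices. The permutations send these points to $\Omega(m^j)$ different tuples, and one image contains at most $c^j$ such tuples. So there are $\Omega(m^j)$ images.

In the clique, an atom with support $V$ is not an axiom, so an instance with support $V$ inserted it. In either case, $\Omega(m^h)$ instances fire. In the biclique, no instance has support $V$, because $\ell>c$. So some atom has a support of size at least $w$, and $\Omega(m^w)$ atoms appear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $k\ge3$ with $10/(k+2)<\varepsilon$, and choose a constant $\ell$ as Lemma~\ref{monotone} or Lemma~\ref{symmetric} requires. By Lemma~\ref{enc}, there is a multiple $m=\Theta(n^{1/(k+2)})$ of $|\Lambda|$ for which every $\cbox_G$ has at most $n$ axioms. If $\nu=0$, the encodings query only one pair of names, so they apply to both tasks. The two lemmas give $m^{jk-o(1)}$ inferences for $j=3+\rho+\nu$, and $m^{jk-o(1)}$ facts for $j=2+\rho+\nu$. Since $j\le5$, we have $m^{jk-o(1)}=n^{j-2j/(k+2)-o(1)}\ge n^{j-\varepsilon}$ for large $n$.
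\end{proof}

\section{Certificates}\label{certificates}
Theorem~\ref{main} counts everything that a run derives. A reasoner might instead use heuristics to apply only the useful inferences, and hand those to a proof checker. Given a positive program, a \emph{certificate} for a CBox is a derivation that contains every fact $\sub(A,B)$ required by the task. Its size is the number of distinct facts, so the proofs of different subsumptions may share their steps. The program is \emph{sound} if it never derives a subsumption that the task asks about and that is not entailed.

\begin{theorem}[Certificate size]\label{cert}
Fix a logic, a task, $\varepsilon>0$ and a sound positive program. For all sufficiently large $n$, some CBox with at most $n$ axioms has no certificate of size less than $n^{2+\rho+\nu-\varepsilon}$.
\end{theorem}

\begin{proof}
Take the biclique of Lemma~\ref{enc} with $\ell>\max(c,w)$. Put $m$ points over each hub vertex and one point over each leaf. Make every tuple on a block a cell of its own. Cell numbers in the index of a name do not count as points. Let $\cbox$ be the CBox for the host with all links. By \eqref{cells} and Lemma~\ref{nominal}, it entails every $A_a\ci B$. Take a certificate for $\cbox$.

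Fix a tuple $\varphi$ on $V$, and let $a$ be its part on $V_*$. Replace the point of $\varphi$ over each vertex $v$ by one \emph{clone} for each label in $\Lambda_v$. A tuple belongs to the cell of the old tuple from which it comes. Keep a link between two clones if their labels agree on the underlying edge, and keep all other links. Let $\cbox^\varphi$ be the CBox of this host.

If $a'$ consists of clones of the points of $a$, then $\cbox^\varphi$ does not entail $A_{a'}\ci B$. Otherwise we could choose the cells of the blocks of $\varphi$ in \eqref{cells}, after applying Lemma~\ref{nominal} if $\nu=1$. All leaf points are clones, so we would get a copy that consists of clones. Its labels would violate no edge.

For a labelling $\lambda$, let $\sigma_\lambda$ send the point of $\varphi$ over $v$ to its clone $\lambda_v$, and fix all other points. This map preserves cell numbers, so it sends the schema instances in $\cbox$ to schema instances in $\cbox^\varphi$. Say that a fact $\alpha$ of the certificate holds at $\lambda$ if the program derives $\sigma_\lambda\alpha$ from $\cbox^\varphi$. Let $\supp(\alpha)$ be the set of vertices whose point in $\varphi$ is a point of $\alpha$.

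We apply Lemma~\ref{bottleneck} with the goal $\sub(A_a,B)$. Condition (a) holds by definition. Condition (b) holds because $\sigma_\lambda$ sends instances of positive rules to instances of the same rules. For (c), the image of an axiom can be missing only if it is the axiom of a link inside $\varphi$ over a violated edge. Condition (d) follows from soundness.

No atom or instance has points over all leaves, since $\ell>c$. So some fact of the certificate contains all $w$ hub points of $\varphi$. One fact serves at most $c^w$ of the $m^w$ tuples $\varphi$. The certificate therefore has size $\Omega(m^w)$. We choose $k$ and $m$ as in the proof of Theorem~\ref{main}.
\end{proof}

By Theorem~\ref{upper}, these exponents are attained. A classification consists of $O(n^2)$ subsumptions, but in \ELpp{} its smallest certificate can have $n^{4-\varepsilon}$ facts.

\section{Conclusion and Future Directions}
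The gap in the original \ELpp{} algorithm cannot be closed cheaply by other rules. For monotone calculi and for rule programs, classification has exponent five in inferences and four in facts. The original algorithm stays below both. Within these classes, one saturation per concept name, as the A-extension of VEL suggests, is optimal in the worst case up to a factor $n^{\varepsilon}$.

The restriction on the reasoner matters. The subsumptions $A_a\ci B$ in our clique ontologies can be decided faster by fast matrix multiplication. We do not know whether some algorithm classifies every \ELpp{} ontology in time $O(n^{5-\varepsilon})$. By Theorem~\ref{main}, such an algorithm would have to lie outside both classes.

A second direction is parallelism, which Ileri et al.\ propose for improving VEL. The program of Theorem~\ref{upper} finishes in $O(n^3)$ rounds, because its roots are independent. Our bounds limit the total work of a parallel reasoner, but they leave open how many rounds a calculus of polynomial size needs.

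\begin{thebibliography}{99}

\bibitem{abv} Abboud, A.; Backurs, A.; and Vassilevska Williams, V. 2015. If the Current Clique Algorithms Are Optimal, So Is Valiant's Parser. In \emph{FOCS}.

\bibitem{ab} Alon, N.; and Boppana, R.~B. 1987. The Monotone Circuit Complexity of Boolean Functions. \emph{Combinatorica}, 7(1).

\bibitem{ad} Anderson, M.; and Dawar, A. 2017. On Symmetric Circuits and Fixed-Point Logics. \emph{Theory of Computing Systems}, 60(3).

\bibitem{bbl} Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the EL Envelope. In \emph{IJCAI}, 364--369.

\bibitem{bkt} Baader, F.; Koopmann, P.; and Tinelli, C. 2020. First Results on How to Certify Subsumptions Computed by the EL Reasoner ELK Using the Logical Framework with Side Conditions. In \emph{Description Logics}.

\bibitem{bcm} Balasubramanian, A.~R.; Chistikov, D.; and Majumdar, R. 2026. Pushdown Model Checking Above the Cubic Bottleneck. arXiv:2608.24601.

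\bibitem{bm} Balasubramanian, A.~R.; and Majumdar, R. 2026. Pushdown Reachability Requires $N^2$ Time on Multitape Turing Machines. arXiv:2611.27814.

\bibitem{bw} Ben-Sasson, E.; and Wigderson, A. 2001. Short Proofs Are Narrow---Resolution Made Simple. \emph{Journal of the ACM}, 48(2).

\bibitem{cfi} Cai, J.-Y.; F\"urer, M.; and Immerman, N. 1992. An Optimal Lower Bound on the Number of Variables for Graph Identification. \emph{Combinatorica}, 12(4).

\bibitem{clss} Choudhury, T.; Limaye, N.; Sreenivasaiah, K.; and Srinivasan, S. 2026. New and Improved Concrete Lower Bounds for Orthogonal Vectors. arXiv:2607.23799.

\bibitem{dv} de Rezende, S.~F.; and Vinyals, M. 2025. Lifting with Colourful Sunflowers. In \emph{CCC}.

\bibitem{er} Erd\H{o}s, P.; and Rado, R. 1960. Intersection Theorems for Systems of Sets. \emph{Journal of the London Mathematical Society}, 35.

\bibitem{ggks} Garg, A.; G\"o\"os, M.; Kamath, P.; and Sokolov, D. 2018. Monotone Circuit Lower Bounds from Resolution. In \emph{STOC}.

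\bibitem{vel} Ileri, A.~M.; Rangarajan, N.; Cannell, J.; and McGinty, H. 2024. VEL: A Formally Verified Reasoner for OWL2 EL Profile. arXiv:2412.08739.

\bibitem{kks} Kazakov, Y.; Kr\"otzsch, M.; and Siman\v{c}\'ik, F. 2012. Practical Reasoning with Nominals in the EL Family of Description Logics. In \emph{KR}.

\bibitem{elk} Kazakov, Y.; Kr\"otzsch, M.; and Siman\v{c}\'ik, F. 2014. The Incredible ELK. \emph{Journal of Automated Reasoning}, 53(1).

\bibitem{kroetzsch} Kr\"otzsch, M. 2010. Efficient Inferencing for OWL EL. In \emph{JELIA}.

\bibitem{lmmpz} Lovett, S.; Meka, R.; Mertz, I.; Pitassi, T.; and Zhang, J. 2022. Lifting with Sunflowers. In \emph{ITCS}.

\bibitem{nm} Nakayama, K.; and Maruoka, A. 1995. Loop Circuits and Their Relation to Razborov's Approximation Model. \emph{Information and Computation}, 119(2).

\bibitem{np} Ne\v{s}et\v{r}il, J.; and Poljak, S. 1985. On the Complexity of the Subgraph Problem. \emph{Commentationes Mathematicae Universitatis Carolinae}, 26(2).

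\bibitem{razborov} Razborov, A.~A. 1985. Lower Bounds on the Monotone Complexity of Some Boolean Functions. \emph{Doklady Akademii Nauk SSSR}, 281(4).

\bibitem{tseitin} Tseitin, G.~S. 1968. On the Complexity of Derivation in Propositional Calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}.

\end{thebibliography}
\end{document}
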